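\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\uX}{\underline X}
\newcommand{\ub}{\underline b}
\begin{document}

\title{Linear Integrate and Fire oscillators with global coupling:\\
logarithmic synchronization time and an arithmetic bound on failure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $N$ identical linear Integrate and Fire oscillators with independent uniform initial phases. They are coupled all to all by additive pulses of strength $\alpha/N$, with $0<\alpha<1$ fixed, and obey the avalanche and absorption rules of Bottani. Such a population either synchronizes or ends in several groups of equal size. We prove that the second outcome has probability at most $C/N$. More generally, its probability is at most $(Cq/N)^{q-1}$ when $N$ has no prime factor smaller than $q$, where $C$ depends only on $\alpha$. We also prove that the mean synchronization time, conditional on synchronization, is of exact order $\log N$. The power law suggested by simulations is therefore not the asymptotic behavior.
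\end{abstract}

\section{Introduction}

Fireflies, cardiac pacemaker cells and neurons interact through brief pulses, and large populations of them can fire together. Since the work of Peskin \cite{Peskin}, such units have been described as Integrate and Fire (IF) oscillators. Mirollo and Strogatz \cite{MS} proved that identical leaky oscillators with global excitatory coupling synchronize from almost every initial state. Their proof uses the curvature of the free evolution. It does not apply to linear oscillators, two of which neither attract nor repel each other.

Bottani \cite{B95,B96}, following an observation of Christensen, identified another mechanism. When pulses add up, the distance between two groups changes in each cycle in proportion to the difference of their sizes. Groups therefore keep merging until they all have the same size. He showed that groups form in the first cycle with overwhelming probability, but left open the probability of stopping later with several equal groups. His simulations at $\alpha=0.2$ failed to synchronize in $0.26$, $0.2$ and $0.05$ percent of the runs for $N=200$, $400$ and $1000$. He fitted the mean duration of the transient by $N^{0.13}$.

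Later work approached this question from several sides. Senn and Urbanczik \cite{SU} proved synchronization of similar linear oscillators for generic parameters, which excludes the identical case. Mauroy and Sepulchre \cite{MaS} studied the clusters that appear when the curvature is reversed. O'Keeffe, Krapivsky and Strogatz \cite{OKS} and O'Keeffe \cite{O16} described the growth of groups by rate equations. These equations neglect correlations and do not cover the last mergers.

The closest work is that of O'Keeffe \cite{O26}. He considers a variant with $\alpha=1$ in which oscillators pushed to the threshold do not prolong the avalanche. He computes the probability of failure exactly for prime $N$ and gives a finite recurrence for general $N$. For composite $N$ with least prime factor $p$ he finds numerically the law $C_pN^{-(p-1)}$, and he leaves its proof open.

In this article we prove an upper bound of this arithmetic form for Bottani's model, with no logarithmic loss. We also determine the order of the mean duration of the transient.

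A final state with $k$ equal groups has $k$ boundaries at equally spaced ranks. We show that each of them must pass a test involving only the $r$ nearest oscillators on either side, and that a given rank passes with probability $O(1/r)$. Taking $r$ of order $N/k$ makes the $k$ tests essentially independent. Cutting a one-dimensional system at surviving boundaries is an idea familiar from ballistic aggregation \cite{FMP}. The main work here is the estimate $O(1/r)$.

Section \ref{sec:prob} treats the probability of synchronization and section \ref{sec:time} the duration of the transient. Section \ref{sec:concl} discusses the limits of the results. Two estimates are proved in the appendices.

\subsection{Model and results}

Fix $0<\alpha<1$. For $N\ge2$ put $\delta=\alpha/N$. The states $E_1,\dots,E_N$ are initially independent and uniform on $[0,1]$. They evolve by the rules of \cite{B96}:
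\begin{enumerate}
\item Between firings, $\dot E_i=1$.
\item An oscillator with $E_i\ge1$ fires and adds $\delta$ to the state of every oscillator that has not yet fired at that instant. This may cause further firings. The firings of one instant form an \emph{avalanche}.
\item At the end of an avalanche, all the oscillators that took part in it are at $0$. They form a \emph{group}, which never splits.
\end{enumerate}
Let $T_S\le\infty$ be the time of the first avalanche of size $N$. Unspecified constants $C,C_0,c_0$ are positive and depend only on $\alpha$, unless stated otherwise. The values of $C$ and $c_0$ may change from line to line.

\begin{theorem}\label{th:prob}
Let $q\ge2$ be an integer, and suppose that $N$ has no prime factor smaller than $q$. Then
\[
\PP(T_S=\infty)\le (Cq/N)^{q-1}.
\]
\end{theorem}

Thus the probability of failure is $O(N^{-1})$ for all $N$, $O(N^{-2})$ for odd $N$, $O(N^{-4})$ for $N$ coprime to $6$, and so on.

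\begin{theorem}\label{th:time}
We have $\EE[T_S\mid T_S<\infty]\le C\log N$. Conversely, for every $\varepsilon>0$,
\[
\PP\Big(T_S\ge\Big(\frac{1-\alpha}{|\log(1-\alpha)|}-\varepsilon\Big)\log N\Big)\longrightarrow1
\qquad(N\to\infty).
\]
In particular $\EE[T_S\mid T_S<\infty]$ is of order $\log N$.
\end{theorem}

\section{Probability of synchronization}\label{sec:prob}

\subsection{Groups as particles}

\paragraph{The sequence of firings.}
We measure states and times in units of $\delta$. The threshold becomes $\Lambda=N/\alpha=N+\kappa N$, where $\kappa=(1-\alpha)/\alpha$. Number the oscillators by their initial distances $x_1<\dots<x_N$ to the threshold.

The oscillators that do not fire all receive the same increments. Firings therefore occur in cyclic order, and firing number $\nu\ge1$ belongs to oscillator $\nu$ modulo $N$. We call $N$ consecutive firings a \emph{round}.

The time $\tau_\nu$ of firing $\nu$ obeys a recursion of Lindley's type \cite{Lindley}. With $\tau_0=0$, we have $\tau_\nu=\max(\tau_{\nu-1},x_\nu-\nu+1)$ for $\nu\le N$. Let $\beta$ be the first firing after the avalanche that contains $\nu$. Oscillator $\nu$ receives $\nu+N-\beta$ pulses before it fires again, so
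\begin{equation}\label{eq:tau}
\tau_{\nu+N}=\max(\tau_{\nu+N-1},\ \tau_\nu+\kappa N+\beta-\nu).
\end{equation}
Since pulses can only shorten the free period,
\begin{equation}\label{eq:round}
\kappa N\le\tau_{\nu+N}-\tau_\nu\le\Lambda .
\end{equation}
In the original units, a round thus lasts between $1-\alpha$ and $1$.

Define $Y_\nu=x_\nu-\nu+1$ for $\nu\le N$, and for $\nu\ge1$
\begin{equation}\label{eq:Y}
\beta_\nu=\min\{\nu'>\nu:Y_{\nu'}>Y_\nu\},\qquad
Y_{\nu+N}=Y_\nu+\kappa N+\beta_\nu-\nu .
\end{equation}
This is well defined: if no $\nu'<\nu+N$ qualifies, then $\beta_\nu=\nu+N$.

\begin{lemma}\label{lem:Y}
We have $\tau_\nu=\max_{\nu'\le\nu}Y_{\nu'}$. Hence avalanches start at the strict records of $Y$, and the avalanche started by $\nu$ has size $\beta_\nu-\nu$.
\end{lemma}

\begin{proof}
This is clear for $\nu\le N$. Assume it up to $\nu+N-1$, and let $\nu_0$ start the avalanche that contains $\nu$. Then $\tau_\nu=Y_{\nu_0}$, and $\beta=\beta_{\nu_0}$ in \eqref{eq:tau}.

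If $\nu=\nu_0$, the second term of the maximum in \eqref{eq:tau} is $Y_{\nu+N}$. If $\nu>\nu_0$, that term is smaller than $Y_{\nu_0+N}$. So is $Y_{\nu+N}$, because $Y_\nu\le Y_{\nu_0}$ and $\beta_\nu\le\beta_{\nu_0}$. In both cases the formula holds at $\nu+N$.
\end{proof}

\paragraph{Particles.}
For integers $i,t$ with $i+tN\ge1$, put $X_i^t=Y_{i+tN}-t\kappa N$. Then \eqref{eq:Y} reads
\begin{equation}\label{eq:X}
b_i^t=\min\{j>i:X_j^t>X_i^t\},\qquad m_i^t=b_i^t-i,\qquad X_i^{t+1}=X_i^t+m_i^t .
\end{equation}
We regard $X_i^t$ as the position at time $t$ of a particle whose speed equals its \emph{mass} $m_i^t\in[1,N]$. If firing $i+tN$ starts an avalanche, then particle $i$ is ahead of all particles of smaller index at time $t$, and $m_i^t$ is the size of the avalanche. Otherwise $m_i^t$ is smaller than the size of the avalanche containing that firing.

Particle $i$ is \emph{born} at the first $t$ with $i+tN\ge1$. Thus particles $1,\dots,N$ are born at time $0$, the next $N$ at time $-1$, and the previous $N$ at time $1$. The birth positions $z_i$ satisfy
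\[
z_{i+1}-z_i=\xi_i-1,\qquad z_{i+N}=z_i+\kappa N .
\]
Here the \emph{gaps} $\xi_i$ are $N$-periodic, with $\xi_i=x_{i+1}-x_i$ for $1\le i<N$ and $\xi_0=x_1+\Lambda-x_N$. We say that there is a \emph{seam} between $i$ and $i+1$ when $N$ divides $i$. Birth times change only at seams.

\paragraph{Independent gaps.}
The points $x_i$ cut $[0,\Lambda]$ into $N+1$ pieces. Let $\PP_0$ be the law under which these pieces are independent exponential variables of mean $1/\alpha$. If $f\ge0$ depends on at most $3N/4$ of the pieces, then
\begin{equation}\label{eq:transfer}
\EE f\le2\,\EE_0f .
\end{equation}
Indeed, for $k$ pieces of total length $y/\alpha$, the ratio of the two densities is
\[
\frac{N!}{(N-k)!\,N^k}\,(1-y/N)_+^{N-k}\,e^{y}.
\]
It is largest at $y=k$. There it is at most $\sqrt{N/(N-k)}$, because $n!\,e^nn^{-n-1/2}$ decreases with $n$.

\subsection{A local test for the survival of a boundary}

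We now keep only those absorptions that are certain without any knowledge of the particles of index at least $c$.

\paragraph{Evolution with a wall at $c$.}
Each particle $i<c$ has a position $\uX_i^t$ and a pointer $\ub_i^t$, and is either \emph{exact} or \emph{frozen}. The wall $c$ counts as a frozen particle at position $-\infty$. At birth, particle $i$ is exact and has position $z_i$.

If $i$ is exact at time $t$, then $\ub_i^t$ is the first $j>i$ that is frozen or satisfies $\uX_j^t>\uX_i^t$. If this $j$ satisfies $\uX_j^t>\uX_i^t$, then $i$ is still exact at time $t+1$. Otherwise $i$ is frozen from time $t+1$ on, and its pointer never changes again. In all cases
\[
\uX_i^{t+1}=\uX_i^t+\ub_i^t-i .
\]
For $c=\infty$ nothing freezes and we recover \eqref{eq:X}.

We say that $i$ \emph{passes} $j$ at time $t$ if $i<j<\ub_i^t$. Once $j$ is frozen, no particle can pass it for the first time.

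\begin{lemma}\label{lem:comp}
Pointers are nondecreasing in time, also for $c=\infty$. Moving the wall from $c$ to $c'\in(c,\infty]$ does not decrease any position or pointer. A particle that is exact for $c$ is exact for $c'$, at the same position.
\end{lemma}

\begin{proof}
Let $i$ be exact at times $t$ and $t+1$, and put $b=\ub_i^t$. Every $j$ with $i<j<b$ is exact at time $t$ and has $\uX_j^t\le\uX_i^t<\uX_b^t$. So $j$ stays exact, $\ub_j^t\le b$, and $\uX_j^{t+1}<\uX_i^{t+1}$. Hence $\ub_i^{t+1}\ge b$.

The other statements follow by induction on time. If $i$ is exact for $c$, the particles that it passes are exact and not ahead of it. By induction the same is true for $c'$, so its pointer for $c'$ is at least as large. If $i$ stays exact for $c$, the particle $\ub_i^t$ is ahead of it for $c$, and hence for $c'$. The two pointers then agree, and $i$ stays exact for $c'$. If $i$ is frozen for $c$, its pointer for $c$ is constant while its pointer for $c'$ does not decrease.
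\end{proof}

In particular each trajectory $t\mapsto X_i^t$ is convex.

For integers $a<c$, let $\Sigma[a,c]$ be the set of $j\in[a,c]$ that are never passed by a particle of $[a,c)$ in the evolution with a wall at $c$. It contains $a$ and $c$. A \emph{spacing} of $\Sigma[a,c]$ is an interval between two consecutive points of this set, or the length of such an interval.

\begin{lemma}\label{lem:sigma}
\begin{enumerate}
\item[(a)] If $[a,c]\subset[a',c']$, then $\Sigma[a',c']\cap[a,c]\subset\Sigma[a,c]$.
\item[(b)] Let $a\le j<c$. Suppose that at some time $t$ particle $j$ is ahead of all the particles of $[a,j)$ already born, and $b_j^t\ge c$. Then $j\in\Sigma[a,c]$.
\item[(c)] If there is no seam between the particles of $[a,c)$, the spacings of $\Sigma[a,c]$ are \emph{unimodal}: first nondecreasing, then decreasing. If there is one seam, the only possible exception is a last spacing $[g',c]$ that lies to the right of the seam and satisfies $z_{c-1}\le z_{g'}$.
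\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from Lemma \ref{lem:comp}.

In (b), every $i\in[a,j)$ has $\ub_i^s\le b_i^s\le b_i^t\le j$ at times $s\le t$. Moreover $j$ is frozen at time $t+1$, since otherwise $b_j^t=\ub_j^t<c$. So $j$ is never passed.

For (c), let $g<g'$ be consecutive points of $\Sigma[a,c]$, and let $b\le g'$ be the final value of the pointer of $g$. We first show that $b$ is never passed, which gives $b=g'$. A particle of $[a,g)$ cannot pass $b$ without passing $g$. For the particles between $g$ and $b$, choose a time $t$ at which $g$ is exact with pointer $b$. Take the last exact time if $g$ freezes, and an arbitrarily large time otherwise. At time $t$ these particles are exact and not ahead of $g$. Their pointers are therefore at most $b$, at time $t$ and before. If $g$ freezes, then $b$ is frozen at time $t$ and cannot be passed later either.

Now let $g<g'<g''$ be consecutive points. The final speeds of $g$ and $g'$ are $g'-g$ and $g''-g'$. If $g$ never freezes, it stays behind $g'$ at all large times, so $g'-g\le g''-g'$.

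Suppose that $g$ freezes, and let $t$ be its last exact time. Then $g'$ is frozen at time $t$, so $\ub_{g'}^{t-1}=g''$, and $\uX_{g'}^t\le\uX_g^t$. Assume that $g$ was born before time $t$. Then all the particles of $[g,g')$ are exact at times $t-1$ and $t$. Follow the pointers of time $t-1$, starting from $g$. The positions increase at each step, and $g'$ cannot be skipped. Hence $\uX_g^{t-1}<\uX_{g'}^{t-1}$. So $g$ was faster than $g'$ during this step, and
\[
g'-g\ge\ub_g^{t-1}-g>g''-g'.
\]
Since $g$ can freeze only if $g'$ does, the points that freeze form a final segment of $\Sigma[a,c]$. This proves unimodality.

It remains to consider the case where $g$ is born at time $t$. Then the seam separates $g$ from $g'$, and $g'$ was born at time $t-1$. At that time only the wall was frozen. As $g'$ is frozen at time $t$, we get $g''=c$ and $z_{c-1}\le z_{g'}$.
\end{proof}

In the absence of a seam, $\Sigma[a,c]-a$ is a fixed function of $\xi_a,\dots,\xi_{c-2}$. We may therefore study it under $\PP_0$ for windows of any length, with independent gaps and simultaneous births. Let $G[a,c]$ be the largest spacing of $\Sigma[a,c]$, and in this seamless setting put
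\[
u(r)=\PP_0\big(0\in\Sigma[-r,r]\big).
\]
The following estimate is proved in Appendix \ref{app:A}.

\begin{proposition}\label{prop:dens}
There is a constant $K=K(\alpha)$ such that, for windows without a seam, all integers $n,r\ge1$ and all $y>0$,
\[
\PP_0(G[0,n]\le y)\le2\cdot2^{-n/(Ky)},\qquad
u(r)\le\min(e^{-\alpha},\,21K/r).
\]
\end{proposition}

Near the seam we only need the averaged bound
\begin{equation}\label{eq:seam}
\EE_0\big|\Sigma[-3r,3r]\cap[-r,r]\big|\le C .
\end{equation}
To prove it, discard the event that $z_{3r-1}\le z_j$ for some $1\le j\le2r$. Since $z$ has drift $\kappa>0$, this event has probability at most $Ce^{-c_0r}$, and its contribution is bounded. An exceptional spacing in Lemma \ref{lem:sigma}(c) then lies to the right of $2r$.

If there are more than $k\ge1$ points in $[-r,r]$, some spacing there is at most $2r/k$. By unimodality, so are all the nonexceptional spacings on one side of it. By Lemma \ref{lem:sigma}(a), either $G[-2r,-r]$ or $G[r,2r]$ is then at most $2r/k$. This has probability at most $4\cdot2^{-k/(2K)}$. Summing over $k$ gives \eqref{eq:seam}.

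\subsection{Proof of synchronization}

Once every oscillator has fired, the groups are given by the most recent avalanches, whose sizes add up to $N$. We first give a quantitative form of the positive feedback of \cite{B96}.

\begin{lemma}\label{lem:equal}
Suppose that firing $\nu$ starts an avalanche of size $M$, and let $s\ge1$ be an integer. Every avalanche that starts after firing $\nu+sN$ has size greater than $M-\Lambda/s$.
\end{lemma}

\begin{proof}
Let such an avalanche have size $m$ and start at $\nu'+s'N$, where $\nu<\nu'\le\nu+N$ and $s'\ge s$. Masses do not decrease, and $\nu'+s'N$ is a strict record. Therefore
\[
Y_\nu+s'(\kappa N+M)\le Y_{\nu+s'N}<Y_{\nu'+s'N}\le Y_{\nu'}+s'(\kappa N+m).
\]
Finally, $Y_{\nu'}\le\tau_{\nu+N}\le Y_\nu+\Lambda$ by \eqref{eq:round}.
\end{proof}

In particular the final groups all have the same size. Conversely, groups that all have the same size have the same period by \eqref{eq:Y}, and they never merge.

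\begin{lemma}\label{lem:near}
There is a constant $C_0\ge32$ with the following property. Let $2\le k\le N$, $n=N/k$ and $0\le\Delta\le n/2$. Consider the event that, at some moment after the first round, there are exactly $k$ groups and all have sizes in $[n-\Delta,n+\Delta]$. Its probability is at most
\[
\big(C_0(\Delta+1)/n\big)^{k-1}.
\]
\end{lemma}

\begin{proof}
We may assume $n\ge32$. Put $r=\lfloor n/16\rfloor$. Consider the firings that started the $k$ avalanches. Every particle congruent to one of them modulo $N$ is, at some time, ahead of all earlier particles and of mass at least $8r$. By Lemma \ref{lem:sigma}(b), it belongs to $\Sigma(I)$ for every window $I$ of length at most $8r$ that contains it.

Suppose first that these particles have representatives $r<i_1<\dots<i_k<N-r$. There are at most $2n(2\Delta+1)^{k-1}$ choices for them. The windows $[i_j-r,i_j+r]$ are disjoint and contain no seam. By \eqref{eq:transfer}, this case contributes at most
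\[
4n(2\Delta+1)^{k-1}u(r)^k .
\]

Otherwise we may take $i_1\in[-r,r]$. For $i_1$ we use the window $[-3r,3r]$. The windows of the other $k-1$ points lie in $[6r,N-6r]$. Together these windows involve at most $4rk\le N/4$ pieces. By \eqref{eq:transfer} and \eqref{eq:seam}, this case contributes at most
\[
C(2\Delta+1)^{k-1}u(r)^{k-1}.
\]
The lemma follows from $u(r)\le C/n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:prob}]
If $T_S=\infty$, the population ends in $k\ge2$ groups of size $N/k$. Since $k$ divides $N$, we have $k\ge q$. By Lemma \ref{lem:near}, a given $k$ has probability at most $a_k=(C_0k/N)^{k-1}$. As $a_{k+1}/a_k\le eC_0(k+1)/N$, the values $q\le k\le N/(6C_0)$ contribute at most $2a_q$.

For larger $k$, note that if oscillator $i\in[2,N]$ is the first of a final group, then $\xi_{i-1}>1$. There are $N/k$ possible sets of such oscillators, each with at least $k-1$ elements. Apply \eqref{eq:transfer} to $\lfloor k/2\rfloor$ of the corresponding gaps. This bounds the probability by $2Ne^{-\alpha\lfloor k/2\rfloor}$. The values $k>N/(6C_0)$ thus contribute at most $Ce^{-c_0N}$.

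Finally, $(c_0N/q)^{q-1}\le e^{c_0N}$. Both contributions are therefore at most $(Cq/N)^{q-1}$, and so is their sum after enlarging $C$.
\end{proof}

\section{Duration of the transient}\label{sec:time}

We now prove Theorem \ref{th:time}.

\paragraph{Lower bound.}
Fix $0<\kappa'<\kappa$ and put
\[
\Omega=\max_{i\le j}\big(z_i-z_j+\kappa'(j-i)\big).
\]
By periodicity it suffices to consider $j-i<N$. Such a range splits into at most one seam step and three seamless ranges of at most $N/2$ steps. Under $\PP_0$, the steps $\kappa'+1-\xi_i$ are bounded above and have negative mean. The Chernoff bound and \eqref{eq:transfer} give $\Omega\le C(\kappa')\log N$ with probability tending to $1$.

Let $1\le i\le N$ and $D_t=X_i^t-z_i+\Omega+\kappa'$. The particle $j=b_i^t-1$ satisfies $z_j\le X_j^t\le X_i^t$, whence $\kappa'm_i^t\le D_t$. It follows that $D_{t+1}\le(1+1/\kappa')D_t$, and so
\[
m_i^t\le(1+1/\kappa')^t\,(1+\Omega/\kappa').
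\]
With probability tending to $1$, firing $i+tN$ can therefore start an avalanche of size $N$ only if
\[
t\ge\frac{(1-o(1))\log N}{\log(1+1/\kappa')}.
\]
By \eqref{eq:round}, this firing occurs no earlier than $(1-\alpha)t$ in the original units. Since $1+1/\kappa=1/(1-\alpha)$, letting $\kappa'\to\kappa$ gives the second assertion of the theorem.

\paragraph{Upper bound.}
The first part of the transient produces a group of macroscopic size. The next proposition is proved in Appendix \ref{app:B}.

\begin{proposition}\label{prop:growth}
There is a random integer $t_*\ge1$ with $\EE t_*\le C\log N$ for which the following holds. The largest size $M$ of an avalanche that starts within the first $t_*$ rounds satisfies $\EE(N/M)^2\le C$.
\end{proposition}

By Lemma \ref{lem:equal}, at most $2N/M$ groups remain after $\lceil2\Lambda/M\rceil+3$ further rounds. Suppose that from then on there are at some moment exactly $k\ge2$ groups. Let $d_k$ be the difference between their largest and smallest sizes. On the event $T_S<\infty$ we have $d_k\ge1$. By Lemma \ref{lem:equal}, the next merger occurs within $\Lambda/d_k+3$ rounds.

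If $d_k>N/(8C_0k)$, then $\Lambda/d_k\le Ck$. These terms, together with all the additive constants, sum to at most $C(N/M)^2$.

For the other values of $d_k$, apply Lemma \ref{lem:near} with $\Delta$ running over the powers of two in $[1,N/(4C_0k)]$:
\[
\EE\Big[\frac{\Lambda}{d_k};\ 1\le d_k\le\frac{N}{8C_0k}\Big]
\le\sum_\Delta\frac{2\Lambda}{\Delta}\Big(\frac{2C_0k\Delta}{N}\Big)^{k-1}
\le Ck\,2^{-k}\log N .
\]
The sum over $k$ is at most $C\log N$. A round lasts at most one unit of the original time, so $\EE[T_S;T_S<\infty]\le C\log N$.

Finally, $\PP(T_S<\infty)$ is positive for each $N$ and tends to $1$ by Theorem \ref{th:prob}. This completes the proof of Theorem \ref{th:time}. \qed

\section{Conclusion}\label{sec:concl}

For identical linear oscillators with uniform initial phases and fixed $0<\alpha<1$, additivity of the pulses gives synchronization with probability $1-O(1/N)$. The bound improves by one power of $N$ for each unit increase of the least prime factor. The transient lasts a logarithmic number of cycles on average. The argument needs no formula for the distribution of group sizes. Its main estimate uses only that the sets $\Sigma$ are local, nested, translation covariant and unimodal, and that large spacings are possible.

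We have not proved a matching lower bound for $\PP(T_S=\infty)$, nor that $T_S/\log N$ converges. Our constants in the upper bounds are very large. The proofs use chain reactions and linearity, so they do not cover the variant of \cite{O26} or the concave oscillators of \cite{B96}.

\appendix

\section{PROOF OF THE DENSITY ESTIMATE}\label{app:A}

We prove Proposition \ref{prop:dens}. Throughout this appendix the law is $\PP_0$ and there is no seam. We use three consequences of Lemma \ref{lem:sigma}:
\begin{itemize}
\item If $I\subset I'$, every spacing of $\Sigma(I)$ is contained in a spacing of $\Sigma(I')$.
\item Starting from any spacing, the spacings are nonincreasing in at least one direction, up to the end of the window.
\item A spacing that lies between two spacings larger than $y$ is larger than $y$.
\end{itemize}
Windows with disjoint interiors give independent sets.

\paragraph{Reduction to an induction on the scale.}
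The function $u$ is nonincreasing, and $u(1)=\PP_0(\xi>1)=e^{-\alpha}$.

The expected number of points of $\Sigma[0,3n]$ in $[n,2n)$ is at least $n\,u(2n)$. If there are more than $j\ge1$ such points, some spacing there is at most $n/j$. Then $G[0,n]$ or $G[2n,3n]$ is at most $n/j$. Hence
\begin{equation}\label{eq:count}
n\,u(2n)\le1+2\sum_{j=1}^n\PP_0(G[0,n]\le n/j).
\end{equation}
If $\xi_0,\dots,\xi_{\ell-1}\le1$, then $G[0,\ell+1]=\ell+1$. By independence, $\PP_0(G[0,n]\le\ell)\to0$ as $n\to\infty$ for each fixed $\ell$. Together with \eqref{eq:count}, this shows that $u(r)\to0$.

We shall find an integer $K$ such that, for all integers $\ell\ge1$,
\begin{equation}\label{eq:H}
\PP_0(G[0,K\ell]\le\ell)\le1/2 .
\end{equation}
Suppose that \eqref{eq:H} holds at all scales smaller than $\ell$. Cutting $[0,n]$ into independent windows gives
\begin{equation}\label{eq:tail}
\PP_0(G[0,n]\le y)\le2\cdot2^{-n/(Ky)}\qquad(0<y<\ell).
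\end{equation}
Then \eqref{eq:count} gives $n\,u(2n)\le7K$ for $n<\ell$, and so
\begin{equation}\label{eq:u}
u(r)\le21K/r\qquad(r\le\ell).
\end{equation}
It therefore suffices to prove \eqref{eq:H} by induction, using \eqref{eq:tail} and \eqref{eq:u}.

For an integer $\mu\ge1$, call $i$ \emph{$\mu$-marked} if $i\in\Sigma[i-r,i+r]$ with $r=\lceil\mu/2\rceil$. This event depends on the gaps $\xi_{i-r},\dots,\xi_{i+r-2}$ and has probability $v(\mu)=u(\lceil\mu/2\rceil)$. Points at mutual distance at least $\mu$ are marked independently.

\paragraph{Choice of the constants.}
Put $R=10^{10}$. Choose an even integer $L\ge6$ such that
\begin{equation}\label{eq:L}
8L\,2^{-L/16}+\frac{2\cdot4^LR^L}{(L/2)!}\le\frac14 .
\end{equation}
Choose $\ell_1$ such that $v(\mu)\le1/(4e)$ whenever $\mu\ge\ell_1/(2L^2)$. Finally let $\sqrt K$ be a multiple of $64L$, sufficiently large in terms of $\alpha$, $L$ and $\ell_1$. In particular \eqref{eq:H} holds for $\ell\le\ell_1$.

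Let $\ell>\ell_1$ and $W=K\ell$. Divide $[W/4,3W/4]$ into $2L$ \emph{cells} of length $w=W/(4L)$.

\paragraph{Three exceptional events.}
Let $\mu\in[\ell/(2L^2),\ell]$ be a power of two, and let $h\ge\sqrt K/2$. A \emph{flat chain} with parameters $\mu,h$ is an increasing sequence of $h+2$ $\mu$-marked points of $[0,W]$ with the following property. Its $h+1$ successive differences lie in $[\mu,4\mu]$, are monotone, and vary in total by at most $h\Delta$, where $\Delta=\mu/(500K)$.

The number of candidate sequences is at most
\[
8W\mu\binom{\lfloor h\Delta\rfloor+h}{h}\le8W\mu\,\big(e(1+\Delta)\big)^h .
\]
By \eqref{eq:u} we have $v(\mu)\le42K/\mu$, so $e(1+\Delta)v(\mu)\le\frac14+\frac{42e}{500}<\frac12$. Summing over $\mu$ and $h$, a flat chain exists with probability at most $CK^3L^22^{-\sqrt K/2}$.

We discard the following events, using \eqref{eq:tail} for the last two.
\begin{enumerate}
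\item[(i)] There is a flat chain. For large $K$ this has probability at most $1/8$.
\item[(ii)] The first or last quarter of $[0,W]$ has $G\le\ell/32$. This has probability at most $1/64$.
\item[(iii)] The first or last quarter of some cell has $G\le\ell/L^2$. This has probability at most $8L\,2^{-L/16}$.
\end{enumerate}

Assume from now on that $G[0,W]\le\ell$ and that none of these events occurs. Call the spacings of $\Sigma[0,W]$ \emph{coarse}. In a cell $J$, call the spacings of $\Sigma(J)$ \emph{fine}. A coarse spacing contained in $J$ is a union of fine ones.

By (ii), the coarse spacings in $[W/4,3W/4]$ lie in $(\ell/32,\ell]$. By (iii), the fine spacings in the middle half of a cell exceed $\ell/L^2$. By Lemma \ref{lem:sigma}(a), the endpoints of all these spacings are $\mu$-marked for every $\mu\le\ell$.

The coarse spacings are monotone on at least one of $[W/4,W/2]$ and $[W/2,3W/4]$. Fix such an interval. Their total variation there is at most $\ell$. So in at least $L/2$ of its $L$ cells they vary by at most $2\ell/L$. Call these cells \emph{regular}.

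\paragraph{A regular cell has few points near its center.}
We claim that for a regular cell $J$, the set $\Sigma(J)$ has at most $R$ points within distance $\ell$ of the center.

Suppose not. Then some fine spacing there is at most $2\ell/R$. By unimodality, the middle half of $J$ contains an interval of length $w/8$ on which the fine spacings are monotone and lie in $(\ell/L^2,2\ell/R]$.

This interval contains at least $K/(32L)-2\ge K/(64L)$ whole coarse spacings. Form from them $\sqrt K/(64L)$ disjoint runs of $\sqrt K$ consecutive coarse spacings. By averaging, there is a run in which the coarse spacings vary by at most $V$ and the fine ones by at most $V'$, where
\[
V=384\,\ell/\sqrt K,\qquad V'=192L\,\ell/\sqrt K .
\]

Each coarse spacing of this run consists of at most $L^2$ fine ones. If two of them consisted of different numbers of fine spacings, their lengths would differ by at least $\ell/L^2-L^2V'$. For large $K$ this exceeds $V$. So they all consist of the same number $\rho$ of fine spacings, and
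\[
\rho\ge\frac{\ell/32}{2\ell/R}>10^8 .
\]

Remove the first and the last coarse spacing of the run. There remain $h+1$ fine spacings, with
\[
h=\rho(\sqrt K-2)-1\ge\rho\sqrt K/2 .
\]
By monotonicity, one of the removed coarse spacings is at most $\rho$ times the smallest remaining fine spacing. The other is at least $\rho$ times the largest. The remaining fine spacings therefore vary by at most $V/\rho$.

The smallest of them is at least $(\ell/32-V)/\rho\ge\ell/(64\rho)\ge V/\rho$. Let $\mu$ be the largest power of two not exceeding it. Then $\mu\in[\ell/(2L^2),\ell]$ and $\mu\ge\ell/(128\rho)$, and all the remaining fine spacings lie in $[\mu,4\mu]$. Moreover
\[
\frac{V}{\rho h}\le\frac{768\,\ell}{\rho^2K}\le\frac{98304\,\mu}{\rho K}\le\frac{\mu}{500K}.
\]
Their endpoints thus form a flat chain. This is excluded by (i), and the claim follows.

\paragraph{End of the induction.}
In each regular cell, consider a coarse spacing that contains the center. These lengths are monotone from cell to cell. They are strictly monotone, since an equality would give at least $w/\ell=K/(4L)$ consecutive equal coarse spacings, and hence a flat chain.

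For each of the $2L$ cells $J$, list the distances between the points of $\Sigma(J)$ that lie within $\ell$ of its center. Pad the list with zeros to length $R^2$. If there are more than $R$ such points, use a list of zeros. These lists are independent and identically distributed. We have shown that one can select $L/2$ cells, and one entry in each of their lists, so as to obtain a strictly monotone sequence.

Fix $L/2$ cells and pick one entry of each list uniformly at random. The picked entries are independent and identically distributed, so they are strictly monotone with probability at most $2/(L/2)!$. If a strictly monotone selection exists, it is picked with conditional probability at least $R^{-L}$. Summing over the at most $4^L$ sets of cells, such a selection exists with probability at most $2\cdot4^LR^L/(L/2)!$.

Together with (i)--(iii) and \eqref{eq:L}, this gives
\[
\PP_0(G[0,W]\le\ell)\le\tfrac18+\tfrac1{64}+\tfrac14<\tfrac12 .
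\]
This proves \eqref{eq:H} and the proposition. \qed

\section{GROWTH OF A MACROSCOPIC GROUP}\label{app:B}

We prove Proposition \ref{prop:growth}. We use the true evolution \eqref{eq:X} for $i\ge1$ and $t\ge0$. Put $\lambda=24/\alpha$. For $W=1,4,16,\dots$ let
\[
\sigma(W)=\min\Big\{t\ge0:\max_{1\le i\le W}X_i^t\ge\lambda W\Big\}.
\]
Since $X_1^t>t$, we have $\sigma(W)\le\lambda W+1$. Fix such a $W<4N$ and put
\[
\psi(i)=4\lambda(i-W)_+,\qquad
\Phi_t=\max_{1\le i\le4W}\big(X_i^t-\psi(i)\big).
\]
The function $\Phi$ is positive and convex. Its increment at time $t$ lies between $1$ and $\max_{i\le4W}m_i^t$. For $t<\sigma(4W)$ we have $\Phi_t<4\lambda W$, and every maximizer satisfies $i<2W$.

For a power of two $\mu\ge1$, let $n_\mu$ be the number of times $t$ with $t+1<\sigma(4W)$ and $\mu\le\Phi_{t+1}-\Phi_t<2\mu$.

\begin{lemma}\label{lem:stall}
For all integers $H$ larger than a constant depending on $\alpha$,
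\[
\PP(n_\mu\ge4H^4)\le C\,(W/\mu)\,e^{-c_0H}.
\]
\end{lemma}

\begin{proof}
Suppose that $n_\mu\ge4H^4$. Then $H^4\mu\le\lambda W$, so $(H+3)\mu\le\min(W,N/2)$ for large $H$.

By convexity, the times counted by $n_\mu$ are consecutive. Form from them $2H^2$ blocks of $2H^2$ steps. In one block, the increments of $\Phi$ vary by at most $\mu/(2H^2)$. On that block, $A(t)\le\Phi_t\le A(t)+\mu$ for an affine function $A$ of slope $V\in[\mu,2\mu)$.

Let $s$ be the middle time of the block. Let $i_0$ be the least maximizer at time $s$, and put $i_{k+1}=b_{i_k}^s$. Since $\psi$ is nondecreasing, each $i_k$ is ahead of all the particles of $[1,i_k)$ at time $s$.

Let $j=i_k\le i_0+H\mu$, so that $j\le4W$. The convex function $X_j^t-\psi(j)-A(t)$ is at most $\mu$ on the block. At time $s$ it is at least $\psi(i_0)-\psi(j)\ge-4\lambda H\mu$. Compare its increment at $s$ with its mean increments over the two halves of the block. This gives
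\[
|m_j^s-V|\le\frac{\mu+4\lambda H\mu}{H^2}\le\frac{5\lambda\mu}{H}.
\]
For large $H$ these masses lie in $[\mu/2,3\mu]$. Hence $i_k\le i_0+H\mu$ for all $k\le H/3$.

By Lemma \ref{lem:sigma}(b), the points $i_k$ with $1\le k\le H/3$ are $\lceil\mu/2\rceil$-marked, in the sense of Appendix \ref{app:A}. Their windows use disjoint sets of gaps, within a range of at most $N/2$ gaps. At most one of these windows contains a seam. We can thus keep $h+2=\lfloor H/7\rfloor$ consecutive points whose windows contain no seam.

There are at most $4W$ choices for the first of these points and $3\mu$ for the second. For each later point there are at most $1+20\lambda\mu/H$ choices. Put $v=v(\lceil\mu/2\rceil)$. By \eqref{eq:transfer},
\[
\PP(n_\mu\ge4H^4)\le24\,W\mu\,v^2\,\big((1+20\lambda\mu/H)\,v\big)^h .
\]
Proposition \ref{prop:dens} gives $v\le\min(e^{-\alpha},C/\mu)$. The quantity raised to the power $h$ is therefore at most $e^{-\alpha}+C/H\le e^{-\alpha/2}$, and the lemma follows.
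\end{proof}

\paragraph{One scale takes a bounded mean time.}
Let $\mathcal A$ be the event $\Phi_0\le\lambda W/2$. If $4W\le N/2$, then $\Phi_0\le x_{4W}$. By \eqref{eq:transfer} and the Chernoff bound, $\mathcal A$ then fails with probability at most $2e^{-c_0W}$. If $4W>N/2$, then $\mathcal A$ always holds, because
\[
\Phi_0\le\tau_{4W}\le\Lambda\lceil4W/N\rceil\le12W/\alpha .
\]

We claim that, for $B\ge1$,
\begin{equation}\label{eq:slow}
\PP\Big(\mathcal A,\ \ \sigma(W)<\sigma(4W),\ \ \max_{t<\sigma(W)}(\Phi_{t+1}-\Phi_t)\le W/B\Big)\le CB^{-3}.
\end{equation}
On this event $\Phi$ increases by at least $\lambda W/2>12W$ up to time $\sigma(W)$. Hence $\sum_{\mu\le W/B}2\mu n_\mu>12W$, where $\mu$ runs over powers of two. On the other hand $\sum_{\mu\le W}2\sqrt{W\mu}<7W$. So $n_\mu>\sqrt{W/\mu}$ for some $\mu\le W/B$. By Lemma \ref{lem:stall}, this has probability at most
\[
C\sum_{\mu\le W/B}(W/\mu)\exp\big(-c_0(W/\mu)^{1/8}\big)\le CB^{-3},
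\]
which proves \eqref{eq:slow}.

Suppose that $\sigma(4W)-\sigma(W)>y$ for an integer $y\ge4\lambda$. By convexity, all the increments of $\Phi$ before time $\sigma(W)$ are then at most $4\lambda W/y$. Apply \eqref{eq:slow} with $B=y/(4\lambda)$ and sum over $y$. Outside $\mathcal A$, use $\sigma(4W)\le4\lambda W+1$. We obtain
\begin{equation}\label{eq:onescale}
\EE\big(\sigma(4W)-\sigma(W)\big)_+\le C .
\end{equation}

\paragraph{The last scale.}
Now let $W$ be the power of four in $[N,4N)$, and put $t_*=\sigma(W)+16$. Summing \eqref{eq:onescale} over the smaller scales gives $\EE t_*\le C\log N$.

At this scale $\mathcal A$ always holds, so $\sigma(W)\ge1$. Masses are at most $N$, and therefore
\[
X_{i+N}^t=X_i^{t+1}+\kappa N\le X_i^t+\Lambda .
\]
At time $\sigma(W)$, every particle of $[1,4W]$ thus has position at most $\lambda W+N+4W/\alpha<4\lambda W$. Hence $\sigma(W)<\sigma(4W)$.

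By \eqref{eq:slow}, with probability at least $1-CB^{-3}$ there are $t<\sigma(W)$ and $i\le4W<16N$ with $m_i^t>N/B$. Firing $i+tN$ then lies in the first $t_*$ rounds and belongs to an avalanche of size greater than $N/B$. So $\PP(N/M\ge B)\le CB^{-3}$, and $\EE(N/M)^2\le C$. \qed

\end{document}
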